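# Limits of Adaptive Tracking for Aerial Transportation of a Rigid Body with State-Dependent Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately quadrotors attached by rigid links can steer a rigid payload when the disturbance is a known bounded function of time and state, multiplied by an unknown parameter. For three quadrotors, an arbitrarily small time-invariant disturbance is constructed under which no motion with bounded thrusts and link rates tracks a uniform turn asymptotically. For analytic data, nonvanishing nominal tensions and thrusts, and a small parameter bound $B_\theta$, a local adaptive controller attains an asymptotic error $O(\exp(-cB_\theta^{-1/r}))$. Here $r=1,2,3$ according to whether the payload disturbance may depend on the link rates, also on the quadrotor attitudes, or also on their angular velocities. Each exponent $1/r$ is optimal for three or four quadrotors that remain in a nonsingular flight envelope with bounded thrusts and rates.

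## I. Introduction

Three or more quadrotors can control both the position and the attitude of a suspended rigid body. The undisturbed system is differentially flat [1], and it admits geometric tracking controllers [2]. Subsequent work includes agile flight experiments [3], online identification [4], and decentralized mass estimation [5].

Lee [6] introduced disturbances of the form $\Phi\theta$, where $\theta$ is an unknown constant and the known regressor $\Phi$ may depend on the entire state. Asymptotic tracking is asserted there with boundedness as the only stated assumption on $\Phi$. Such state dependence is natural. Downwash on the payload depends on the attitudes of the quadrotors, and joint friction transmits forces that depend on angular velocities.

A small coupling of this kind can create fast zero dynamics [7]. For slightly non-minimum phase systems, neglecting it gives an error proportional to its size [8]. Series methods for output regulation give errors of any fixed polynomial order [9], and exact inversion is available when the zero dynamics are hyperbolic [10]. These results do not determine the best attainable error here, since the zero dynamics need not be hyperbolic and the team has redundant inputs.

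The objective of this paper is to determine that error in the worst case. First, for the vehicle simulated in [6], we give a bounded regressor for which asymptotic tracking with bounded thrusts and link rates is impossible. Second, we classify regressors by an order $r\in\{0,1,2,3\}$. For analytic data and small $B_\theta$, we design a local adaptive controller whose asymptotic error is zero if $r=0$ and $O(\exp(-cB_\theta^{-1/r}))$ otherwise. Third, for three or four quadrotors in a nonsingular flight envelope, we construct regressors of each order $r\ge1$ whose optimal error is $\exp(-B_\theta^{-1/r})$ up to powers of $B_\theta$.

The lower bounds apply to solutions of the equations of motion. They therefore cover discontinuous controllers and controllers that know $\theta$ and the future. We are not aware of published bounds of this form for this system. The counterexample adapts the mechanism of delayed loss of stability [11]. The upper bound combines Neishtadt's iteration on shrinking complex domains [12] with dead-zone adaptation [13].

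## II. Problem Formulation

We use the model of [6]. The payload has mass $m_0$, inertia $J_0$, position $x_0$ and attitude $R_0$. Link $i\in\{1,\dots,n\}$ has length $l_i$ and is attached at the body-fixed point $\rho_i$. Its direction $q_i\in\mathsf S^2$ points toward the payload, so quadrotor $i$ is at $x_i=x_0+R_0\rho_i-l_iq_i$. That quadrotor has mass $m_i$, inertia $J_i$ and attitude $R_i$. Gravity acts along $e_3$, and $\hat xy=x\times y$. The attachment points are not collinear, so

$$\mathcal P=\begin{bmatrix}I&\cdots&I\\ \hat\rho_1&\cdots&\hat\rho_n\end{bmatrix}$$

has rank six. The imaginary unit is $\mathrm j$. The symbols $c,C$ denote positive constants that may change from line to line and are independent of $t$, $\theta$ and $B_\theta$.

### A. Equations of Motion

The kinematics are $\dot q_i=\omega_i\times q_i$ with $\omega_i\perp q_i$, $\dot R_0=R_0\hat\Omega_0$, and $\dot R_i=R_i\hat\Omega_i$. Let $T\in\mathbb R^n$ collect the link tensions. Let $W(R_0,q)$ be the $6\times n$ matrix with columns $-(q_i,\hat\rho_iR_0^Tq_i)$. Then

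$$W(R_0,q)T+\Delta_0=w\triangleq\big(m_0(\ddot x_0-ge_3),\;J_0\dot\Omega_0+\hat\Omega_0J_0\Omega_0\big),\tag{1}$$

$$m_i(\ddot x_i-ge_3)=u_i+T_iq_i+\Delta_{x_i},\tag{2}$$

$$J_i\dot\Omega_i+\hat\Omega_iJ_i\Omega_i=M_i+\Delta_{R_i},\tag{3}$$

where $\Delta_0=(\Delta_{x_0},\Delta_{R_0})$. In the *full model*, $u_i=-f_iR_ie_3$ and the inputs are $f_i,M_i$. In the *simplified model*, $u_i\in\mathbb R^3$ is the input. Inputs may be any locally bounded measurable functions.

Eliminating $T$ gives the Euler–Lagrange equations of [6], whose inertia matrix is uniformly positive definite. Hence the tensions and the accelerations of the payload and links are bounded whenever their velocities, the thrusts and the disturbances are bounded.

Let $X$ denote the state. The disturbances are

$$(\Delta_0,\Delta_{x_i},\Delta_{R_i})=\Phi(t,X)\theta,\qquad\|\theta\|\le B_\theta,$$

where $\Phi$ is known and bounded, with blocks $\Phi_0,\Phi_{x_i},\Phi_{R_i}$.

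Assign *level* $0$ to the payload state and to $q_i$, level $1$ to $\omega_i$, level $2$ to $R_i$, and level $3$ to $\Omega_i$. A regressor has *order* $r\in\{0,1,2,3\}$ if, apart from time, $\Phi_0$ involves only levels at most $r$ and each $\Phi_{x_i}$ involves only levels at most $r+2$. Constant disturbances have order zero, and order three imposes no restriction.

### B. Tracking Problem

For a desired trajectory $(x_{0_d},R_{0_d})$ that is known in advance, define

$$E=\|x_0-x_{0_d}\|+\|\dot x_0-\dot x_{0_d}\|+\|R_0-R_{0_d}\|+\|\Omega_0-\Omega_{0_d}\|,\qquad E_\infty=\limsup_{t\to\infty}E(t).$$

A function of time is called *analytic* if it extends to a bounded holomorphic function on a strip around the real axis. Sections IV and V use the following assumptions.

**(A1)** The undisturbed full model has a *nominal motion* $X^\circ(t)$, $t\in\mathbb R$, with $E\equiv0$. Its inputs, its tensions and all of its components other than $x_0$ are analytic. Its tensions $T_i^\circ$ and thrusts $f_i^\circ$ have a positive lower bound.

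**(A2)** Regard $X$ as an array of vector and matrix entries. For some $\sigma_0>0$, the map $(t,\zeta)\mapsto\Phi(t,X^\circ(t)+\zeta)$ has a bounded holomorphic extension of order $r$ to $|\mathrm{Im}\,t|<\sigma_0$, $\|\zeta\|<\sigma_0$.

We ask how small $E_\infty$ can be made.

## III. Counterexample for Simplified Dynamic Model

Consider the box simulated in [6], in SI units. It has $m_0=1.5$, a diagonal $J_0$, and

$$\rho_1=(0.5,\,0,\,-0.1),\qquad\rho_{2,3}=(-0.5,\,\pm0.4,\,-0.1).$$

The command is a turn on the spot: $x_{0_d}=0$ and $R_{0_d}=\exp(t\hat e_3)$.

Let $\rho_*=(0,0,-0.1)$ and $(\lambda_1,\lambda_2,\lambda_3)=m_0g(\frac12,\frac14,\frac14)$, so that $\sum_i\lambda_i(\rho_i-\rho_*)=0$. Define the horizontal vector

$$G(q)=\sum_{i=1}^3\lambda_i\Big(\frac{q_i}{e_3\cdot q_i}-e_3\Big).\tag{4}$$

Its time derivative $\dot G$ is a function of $(q,\omega)$. Choose a smooth $\kappa:[0,\infty)\to(0,1]$ with $\kappa(a)=1$ for $a\le1$ and $1\le a\kappa(a)\le2$ for $a\ge1$. For a scalar $\theta$, set

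$$\Phi_{x_0}=R_0\big(e_1+\kappa(\|\dot G\|)\dot G\big),\qquad\Phi_{R_0}=\hat\rho_*R_0^T\Phi_{x_0},\tag{5}$$

with all other blocks zero, and set $\Phi=0$ where a link is horizontal. This is a time-invariant force of magnitude at most $3|\theta|$, applied at $\rho_*$. It is smooth wherever no link is horizontal.

During exact tracking, $G$ must equal this force, however the internal forces are chosen. This requirement is a differential equation for $G$ that passes from stable to unstable once per turn. The solution selected by the stable half of the turn does not match the one selected by the unstable half.

**Proposition 1.** *Consider this vehicle and command, with the regressor (5) and $0<|\theta|\le0.1$. No solution of the simplified model, or of the full model, has bounded $u_i$, bounded $\omega_i$, and $E_\infty=0$.*

*Proof.* See Appendix A.

The bounds on $u_i$ and $\omega_i$ may be arbitrarily large. Thus the hypotheses of [6, Propositions 1 and 2] do not suffice for asymptotic tracking with bounded signals, under any controller.

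## IV. Lower Bound for Full Dynamic Model

We now quantify this obstruction for each order and for general trajectories. Let $n\in\{3,4\}$.

### A. Flight Envelope

Let $Z(t)$ be an analytic $6\times(6-n)$ matrix. For $L>0$, the *envelope* $\mathcal E_L$ is defined by

$$|f_i|,\ \|\omega_i\|,\ \|\Omega_i\|\le L,\qquad|q_i\cdot R_ie_3|\ge\frac1L,\qquad\big|\det[\,W(R_{0_d}(t),q),\,Z(t)\,]\big|\ge\frac1L.\tag{6}$$

The moments $M_i$ are unrestricted. We assume:

**(A3)** The nominal motion lies in $\mathcal E_{L/2}$.

Suppose that, along the nominal motion, the columns of $W$ are uniformly independent and each $|q_i\cdot R_ie_3|$ has a positive lower bound. Then (A3) holds for a suitable $Z$ and all large $L$. Indeed, let $\Pi(t)$ be the orthogonal projector onto the complement of those columns. The equation $\dot Z=\dot\Pi Z$ transports an orthonormal basis of that complement, and its solution is analytic.

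For $n=3$, another choice of $Z$ consists of two forces in the plane of the attachment points and a moment normal to it. The last condition of (6) then only keeps the links away from that plane.

### B. Construction of Regressors

Suppose that $\Delta_0=Z(t)D$ for some $D\in\mathbb R^{6-n}$ and that the other disturbances vanish. Put $a_i=\ddot x_0-ge_3+R_0\hat\Omega_0^2\rho_i-R_0\hat\rho_i\dot\Omega_0$. Equation (1) and the components of (2) parallel and normal to $q_i$ give

$$\begin{bmatrix}T\\D\end{bmatrix}=[W,Z]^{-1}w,\qquad f_i=\frac{T_i-m_iq_i\cdot a_i-m_il_i\|\omega_i\|^2}{q_i\cdot R_ie_3},\qquad\dot\omega_i=\frac{\hat q_i}{l_i}\Big(a_i+\frac{f_i}{m_i}R_ie_3\Big).\tag{7}$$

Substitute the desired payload motion into (7). The first two entries of $D$ then form a complex-valued function $G_0(t,q)$. Likewise, $\dot\omega$ becomes a function $\alpha(t,q,\omega,R)$, where $R=(R_1,\dots,R_n)$.

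Let $\mathcal D$ be the total time derivative computed from the kinematics and $\dot\omega=\alpha$. Define

$$G_{k+1}=e^{\mathrm jt}\,\mathcal DG_k,\qquad k=0,1,2.$$

The function $G_k$ involves only levels at most $k$. For $r\in\{1,2,3\}$ and a scalar $\theta$, set

$$\Phi_0=\beta\,Z(t)\,(G_r+e^{\mathrm jt}),\qquad\Phi_{x_i}=\Phi_{R_i}=0.\tag{8}$$

Here a complex number is read as a vector in $\mathbb R^2$, followed by a zero if $n=3$. The factor $\beta$ is a product of smooth cutoffs, one for each state condition in (6) that involves only levels at most $r$. Each cutoff equals one where its condition holds, and zero where the condition fails with $2L$ in place of $L$.

This regressor is smooth, bounded, and of order $r$. Near the nominal motion it is rational in the state, with analytic coefficients and denominators bounded away from zero. It therefore satisfies (A2).

**Proposition 2.** *Let $n\in\{3,4\}$ and $r\in\{1,2,3\}$, assume (A1) and (A3), and use the regressor (8). There is $c>0$ such that, for $0<|\theta|\le1$, every solution of the full model that eventually remains in $\mathcal E_L$ satisfies*

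$$E_\infty\ge c\,|\theta|^{1+1/r}\exp\big(-|\theta|^{-1/r}\big).$$

*Proof.* See Appendix B.

## V. Control System Design for Full Dynamic Model

Let $n\ge3$ be arbitrary, and assume (A1) and (A2). We compute a nearly exact motion for each value of $\theta$, and then stabilize the motion that corresponds to the current estimate.

### A. Design of Reference Motion

Suppose first that the disturbance is a small known signal $d(t)=(d_0,d_{x_i},d_{R_i})$, with $d_0=(d_{x_0},d_{R_0})$. Place the payload on its desired trajectory and set

$$(\mu_i)_{i=1}^n=-(T_i^\circ q_i^\circ)_{i=1}^n-\mathrm{diag}[R_{0_d},\dots,R_{0_d}]\,\mathcal P^T(\mathcal P\mathcal P^T)^{-1}\begin{bmatrix}R_{0_d}^Td_{x_0}\\d_{R_0}\end{bmatrix},$$

$$q_i=-\frac{\mu_i}{\|\mu_i\|},\qquad u_i=m_i(\ddot x_i-ge_3)+\mu_i-d_{x_i},\qquad f_i=\|u_i\|.\tag{9}$$

Let $R_i=[b_2\times b_3,\,b_2,\,b_3]$, where $b_3=-u_i/f_i$ and $b_2$ is the unit vector along $b_3\times R_i^\circ e_1$. The kinematics and (3) then determine $\omega_i$, $\Omega_i$ and $M_i$. This defines a solution $X[d]$ for the disturbance $d$, with $E\equiv0$ and $X[0]=X^\circ$.

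The disturbance that actually acts along $X[d]$ is

$$\mathcal F_\theta(d)=\Phi(t,X[d])\,\theta.$$

We iterate $d^0=0$, $d^{k+1}=\mathcal F_\theta(d^k)$. If $r=0$, the iteration converges, and we take its limit. Otherwise each step loses $r$ derivatives, and we stop after $N=\lfloor c_1B_\theta^{-1/r}\rfloor$ steps, with $c_1$ given in Appendix C. Denote the result by $d(t,\theta)$.

Let $\|d\|_*$ be the largest supremum norm among $d_0$ and its first four derivatives, $d_{x_i}$ and its first two derivatives, and $d_{R_i}$. Appendix C shows that, for $\|\theta\|\le B_\theta$,

$$\|d\|_*\le CB_\theta,\qquad\|\partial_\theta d\|_*\le C,\qquad\sup_t\|\mathcal F_\theta(d)-d\|\le\varepsilon\le CB_\theta,\tag{10}$$

where $\varepsilon=0$ if $r=0$ and $\varepsilon=CB_\theta2^{-N}$ otherwise.

### B. Design of Adaptive Law

Introduce local coordinates $z$ about $X^\circ(t)$. They consist of the following quantities and their time derivatives:

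- the position error $x_0-x_{0_d}$;
- exponential coordinates of $(R_i^\circ)^TR_i$ for $0\le i\le n$;
- the components of $q_i$ in an orthonormal frame normal to $q_i^\circ$ that rotates with angular velocity $\omega_i^\circ$.

With $v$ denoting the deviation from the nominal inputs, the full model reads

$$\dot z=F(t,z,v)+Y(t,z)\theta,\qquad F(t,0,0)=0.$$

Near the origin, $F$, $Y$ and their derivatives are bounded uniformly in $t$. Let $A(t),\mathcal B(t)$ be the Jacobians of $F$ at the origin. Appendix C provides a bounded gain $K(t)$ and a symmetric matrix $S(t)$, with $cI\le S\le CI$, such that

$$\dot S+(A+\mathcal BK)^TS+S(A+\mathcal BK)=-I.\tag{11}$$

Let $z^*(t,\theta)$ and $v^*(t,\theta)$ represent the motion $X[d(\cdot,\theta)]$ and its inputs. For the estimate $\bar\theta$, put $e=z-z^*(t,\bar\theta)$ and $\|e\|_S=(e^TSe)^{1/2}$. The controller is

$$v=v^*(t,\bar\theta)+Ke,\qquad\dot{\bar\theta}=\mathrm{Pr}\Big(\bar\theta,\ \gamma\,\frac{(\|e\|_S-k_\varepsilon\varepsilon)_+}{\|e\|_S}\,Y(t,z)^TSe\Big).\tag{12}$$

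Here $\gamma,k_\varepsilon>0$, $a_+=\max\{a,0\}$, and the update is zero at $e=0$. The operator $\mathrm{Pr}$ is the standard projection [14], which removes the outward radial component of its second argument when $\|\bar\theta\|=B_\theta$. No acceleration is measured.

**Proposition 3.** *Let $n\ge3$, and assume (A1) and (A2). There are positive constants $\gamma,k_\varepsilon,B_0,\delta,c,C$ with the following property. If $0<B_\theta\le B_0$, $\|\theta\|,\|\bar\theta(0)\|\le B_\theta$ and $\|z(0)\|\le\delta$, then under (12):*

*(i) $\|z(t)\|+\|v(t)\|\le C(\|z(0)\|+B_\theta)$ for all $t\ge0$;*

*(ii) $E_\infty=0$ if $r=0$;*

*(iii) $E_\infty\le CB_\theta\exp(-cB_\theta^{-1/r})$ if $r\in\{1,2,3\}$.*

*Proof.* See Appendix C.

For the regressors (8), the constant in the exponent can also be matched. Consider all controllers that, starting from $X^\circ(0)$, keep the solution in $\mathcal E_L$ for every $|\theta|\le B_\theta$. Let $E^*(B_\theta)$ be the infimum of $\sup_{|\theta|\le B_\theta}E_\infty$ over these controllers.

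**Proposition 4.** *Under the hypotheses of Proposition 2, for all sufficiently small $B_\theta>0$,*

$$c\,B_\theta^{1+1/r}\exp\big(-B_\theta^{-1/r}\big)\le E^*(B_\theta)\le C\,B_\theta^{1-1/(2r)}\exp\big(-B_\theta^{-1/r}\big).$$

*Proof.* See Appendix D.

Hence, for three or four quadrotors under (A1) and (A3), order zero is the only one of the four classes in which every analytic regressor permits asymptotic tracking within the envelope for small $B_\theta$.

These are worst-case statements. The regressors (5) and (8) are constructed for the purpose, and we do not claim that a particular aerodynamic model attains the bounds. No lower bound is proved here for $n\ge5$.

## VI. Example

The turn of Section III satisfies (A1) with $q_i^\circ=e_3$, $T_i^\circ=\lambda_i$ and

$$u_i^\circ=-m_iR_{0_d}(\rho_i-\rho_*)-(m_ig+\lambda_i)e_3.$$

Each $R_i^\circ$ is $R_{0_d}$ times a constant rotation. Let $Z$ consist of the wrenches of the forces $e_1,e_2$ applied at $\rho_*$ and of a moment about $e_3$. The determinant in (6) is then a nonzero constant times $\prod_i(e_3\cdot q_i)$, so (A3) holds for large $L$.

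Given any limits on thrusts and rates, a sufficiently large $L$ admits every motion within those limits whose links and thrust axes tilt by at most $40^\circ$. The function $G_0$ is (4), and $G_1=e^{\mathrm jt}\dot G$. At $\theta=0.01$, the exponential factor in Proposition 2 takes the following values. The constant $c$ has not been evaluated.

| Highest-level variable in $\Phi_0$ | $r$ | $\exp(-\theta^{-1/r})$ |
|---|---|---|
| link rate $\omega_i$ | 1 | $3.7\times10^{-44}$ |
| quadrotor attitude $R_i$ | 2 | $4.5\times10^{-5}$ |
| quadrotor angular velocity $\Omega_i$ | 3 | $9.6\times10^{-3}$ |

## Appendix

For $s\in\mathbb C$, both lower bounds use the $2\pi$-periodic function

$$\varphi(t)=\exp(-\mathrm jse^{-\mathrm jt}),\qquad\dot\varphi=-se^{-\mathrm jt}\varphi.\tag{13}$$

By the exponential series, the mean of $\varphi$ is $1$ and the mean of $e^{\mathrm jt}\varphi$ is $-\mathrm js$. For real $s$, we have $|\varphi|=e^{-s\sin t}$.

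### A. Proof of Proposition 1

*a) Limit motion.* Suppose that such a solution exists, and consider its shifts by $2\pi k$ on a fixed compact interval containing $[-2\pi,4\pi]$. The tensions, the disturbance and $\dot\omega_i$ are bounded. Along a subsequence, $(q,\omega)$ therefore converges uniformly, while $T$ and $\Delta_{x_0}$ converge weak-$*$. Since $E\to0$, the wrench $w$ converges weak-$*$ to $(-m_0ge_3,0)$.

By (5), the limit $D$ of $\Delta_{x_0}$ is horizontal. In the limit, (1) gives, almost everywhere,

$$\sum_iT_iq_i=D+m_0ge_3,\qquad\sum_iT_i(\rho_i-\rho_*)\times R_{0_d}^Tq_i=0.$$

The vectors $\rho_i-\rho_*$ are horizontal and affinely independent. The vertical part of the first equation and the horizontal part of the second therefore force $T_i\,e_3\cdot q_i=\lambda_i$. Hence $D=G(q)$.

Since $T_i$ is bounded, the limit links stay away from the horizontal, so (5) converges uniformly along the subsequence. Identifying the horizontal plane with $\mathbb C$, we obtain a $C^1$ solution of

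$$G=\theta e^{\mathrm jt}\big(1+\kappa(|\dot G|)\dot G\big).\tag{14}$$

A time shift by $\pi$ reverses the sign of $\theta$. It thus suffices to exclude solutions on $[\pi/2,5\pi/2]$ when $s=1/\theta\ge10$.

*b) The saturation is inactive.* Put $H=sG-e^{\mathrm jt}=e^{\mathrm jt}\kappa\dot G$. Then $|H|\le2$, and $\kappa=1$ whenever $|H|<1$. Also,

$$\dot H=\frac s\kappa e^{-\mathrm jt}H-\mathrm je^{\mathrm jt}.\tag{15}$$

On $[\pi/2,3\pi/2]$ we have $\cos t\le0$, so $\frac d{dt}|H|\le s\cos t\,|H|+1$ almost everywhere. For $\tau\le t$ in this interval,

$$\sin\tau-\sin t\ge1-\cos(t-\tau)\ge2(t-\tau)^2/\pi^2.$$

For $t\in[5\pi/6,3\pi/2]$, Grönwall's inequality now yields

$$|H(t)|\le2e^{s(\sin t-1)}+\int_{\pi/2}^te^{s(\sin t-\sin\tau)}d\tau\le2e^{-s/2}+\frac2{\sqrt s}<1.$$

The function $t\mapsto|H(3\pi-t)|$ satisfies the same differential inequality. Consequently $|H|<1$ and $\kappa=1$ throughout $[5\pi/6,13\pi/6]$.

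*c) Contradiction.* On this interval, (13) and (15) give $\frac d{dt}(\varphi H)=-\mathrm je^{\mathrm jt}\varphi$. The integral of the right side over a full period is $-2\pi s$. At both endpoints, and on the remaining arc of length $2\pi/3$, we have $|\varphi|\le e^{-s/2}$. Thus

$$2\pi s\le(2+2\pi/3)e^{-s/2},$$

which is false for $s\ge10$. A solution of the full model also solves the simplified model, so both are covered. ∎

### B. Proof of Proposition 2

*a) Error terms.* We may assume that $E_\infty$ is below a small fixed constant, since otherwise the claim holds after reducing $c$. For large $t$, the matrix $[W(R_0,q),Z]$ then has a uniformly bounded inverse. Moreover, $\beta=1$, and (7) holds with $D=\theta(G_r+e^{\mathrm jt})$.

Put $\eta=(\dot x_0-\dot x_{0_d},\,\Omega_0-\Omega_{0_d})$. Call a signal *negligible* if it has the form $a+Q\dot\eta$, with $\|a\|\le CE$ and $\|Q\|,\|\dot Q\|\le C$.

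The expressions for $D$ and $\dot\omega$ in (7) are affine in $(\ddot x_0,\dot\Omega_0)$. Their coefficients depend on $(t,R_0,\Omega_0,q,\omega,R)$ and are bounded together with their first derivatives. Each of these arguments has a bounded time derivative in $\mathcal E_L$. Therefore

$$\theta(G_r+e^{\mathrm jt})-G_0\qquad\text{and}\qquad\dot\omega-\alpha\tag{16}$$

are negligible. For $k\le2$, the factor $\partial_\omega G_k$ depends only on $(t,q,\omega,R)$, so it too is bounded with a bounded time derivative. Hence

$$\frac d{dt}G_k-e^{-\mathrm jt}G_{k+1}=\partial_\omega G_k\,(\dot\omega-\alpha)\tag{17}$$

is negligible.

*b) Averaging.* Choose $s\in\mathbb C$ with $\theta s^r=1$, so that $|s|\ge1$. The functions $\varphi$ and $e^{-\mathrm jt}\varphi$, and their derivatives, are bounded by $\Psi=(1+|s|)e^{|s|}$.

Let $\langle\cdot\rangle$ denote the limit of time averages along a sequence of horizons for which the finitely many averages below converge. Let $\psi$ be either of the two functions above. Integration by parts shows that every negligible signal satisfies

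$$|\langle\psi(a+Q\dot\eta)\rangle|\le C\Psi E_\infty.$$

Put $I_k=\langle e^{-\mathrm jt}\varphi G_k\rangle$. Since $\varphi G_k$ is bounded, its derivative has mean zero. Equations (13), (17) and (16) therefore give

$$|I_{k+1}-sI_k|\le C\Psi E_\infty\quad(0\le k<r),\qquad|\theta(I_r+1)-I_0|\le C\Psi E_\infty.$$

Since $\theta s^r=1$,

$$\theta I_r-I_0=\sum_{k=0}^{r-1}\theta s^{r-1-k}(I_{k+1}-sI_k),$$

and each coefficient has modulus at most one. It follows that $|\theta|\le C\Psi E_\infty$. The claim follows from $\Psi\le2|s|e^{|s|}$ and $|s|=|\theta|^{-1/r}$. ∎

### C. Proof of Proposition 3

*a) Reference motion.* For a holomorphic signal $d$, let $\|d\|_\sigma$ be the norm $\|d\|_*$ with suprema taken over $|\mathrm{Im}\,t|<\sigma$. Extend each Euclidean norm in the construction of $X[d]$ as $\sqrt{y^Ty}$. By (A1), there are $\sigma_1<\min\{1,\sigma_0\}$ and $\delta_1>0$ with the following property. For $\sigma\le\sigma_1$ and $\|d\|_\sigma\le\delta_1$, these square roots are holomorphic and bounded away from zero, and $X[d]$ stays within $\sigma_0/2$ of $X^\circ$.

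By (9), the variables $q,\omega,R,\Omega$ involve derivatives of $d_0$ up to orders $0,1,2,3$, respectively. The variables $R,\Omega$ also involve derivatives of $d_{x_i}$ up to orders $0,1$. Thus a variable of level $\ell$ and its first $4-\ell$ time derivatives are uniformly Lipschitz functions of the derivatives counted in $\|d\|_\sigma$. So are the inputs $f_i,M_i$.

By (A2), the same holds for:

- $\Phi_0(t,X[d])$ and its first $4-r$ derivatives;
- $\Phi_{x_i}(t,X[d])$ and its first two derivatives if $r=0$, or its first derivative if $r\ge1$;
- $\Phi_{R_i}(t,X[d])$.

At most $r$ further derivatives are needed, and Cauchy's estimate supplies them. Hence there is $C_1$ such that, for complex $\theta$, $0<h<\sigma\le\sigma_1$, and $\|d\|_\sigma,\|d'\|_\sigma\le\delta_1$,

$$\|\mathcal F_\theta(0)\|_{\sigma_1}\le C_1\|\theta\|,\qquad\|\mathcal F_\theta(d)-\mathcal F_\theta(d')\|_{\sigma-h}\le C_1\|\theta\|h^{-r}\|d-d'\|_\sigma.\tag{18}$$

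For $r=0$, the strip need not shrink.

Let $\|\theta\|<2B_\theta$ and $4C_1B_\theta\le\min\{1,\delta_1\}$. If $r=0$, then $\mathcal F_\theta$ is a contraction of the ball of radius $4C_1B_\theta$, and its fixed point has zero residual. If $r\ge1$, take

$$c_1=\frac{\sigma_1}2(4C_1)^{-1/r},\qquad N=\lfloor c_1B_\theta^{-1/r}\rfloor,\qquad h=\frac{\sigma_1}{2N}.$$

For small $B_\theta$ we have $N\ge1$, and the Lipschitz factor in (18) is at most $1/2$. By induction, for $0\le k\le N$,

$$\|d^{k+1}-d^k\|_{\sigma_1-kh}\le2C_1B_\theta2^{-k},\qquad\|d^{k+1}\|_{\sigma_1-kh}\le4C_1B_\theta.$$

In both cases, $d$ is real for real $(t,\theta)$ and holomorphic in $\theta$. Cauchy's estimate in $\theta$ bounds $\|\partial_\theta d\|_*$ on $\|\theta\|\le B_\theta$. This proves (10). The rest of the proof uses no other property of $d$.

*b) Feedback gain.* We use the linearized form of the flatness observed in [1]. Regard the following variations as free functions:

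- the payload pose;
- the component in $\ker\mathcal P$ of the body-frame link forces $(-T_iR_0^Tq_i)_{i=1}^n$;
- the rotation of each quadrotor about its thrust axis.

The linearization of (1) then determines the variations of all link forces, and hence of $T_i$ and $q_i$, because $T_i^\circ\ge c$. The linearization of (2) determines those of $f_i$ and $R_ie_3$, because $f_i^\circ\ge c$. Finally, (3) determines those of $M_i$. Thus smooth solutions of $\dot z=Az+\mathcal Bv$ correspond to arbitrary smooth free functions, through linear differential operators with bounded coefficients.

Take the zero-input solution starting from $z_0$ at time $t_0$. On $[t_0,t_0+1]$, its free functions and their derivatives up to any fixed order are bounded by $C\|z_0\|$. Multiply them by a fixed smooth cutoff that equals one near $t_0$ and zero near $t_0+1$. The resulting solution steers $z_0$ to zero with $\|v\|\le C\|z_0\|$.

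The controllability Gramians over unit intervals are therefore uniformly positive definite. A bounded linear system with this property admits a bounded, uniformly exponentially stabilizing gain [15, Ch. 14]. For a bounded, uniformly exponentially stable system, (11) has a solution with $cI\le S\le CI$ [15, Ch. 7].

*c) Error dynamics.* By (10), we have $\|z^*\|+\|v^*\|\le CB_\theta$, $\|\partial_\theta z^*\|\le C$, and

$$\partial_tz^*=F(t,z^*,v^*)+Y(t,z^*)\theta+\varrho,\qquad\|\varrho\|\le C\varepsilon.$$

Put $\tilde\theta=\theta-\bar\theta$. The projection keeps $\|\bar\theta\|\le B_\theta$, and it satisfies $\|\mathrm{Pr}(\bar\theta,y)\|\le\|y\|$ and $\tilde\theta\cdot\mathrm{Pr}(\bar\theta,y)\ge\tilde\theta\cdot y$. In particular, $\|\partial_\theta z^*\dot{\bar\theta}\|\le C\gamma\|e\|$. Subtracting the equations for $z$ and $z^*(t,\bar\theta)$ gives

$$\dot e=(A+\mathcal BK)e+Y(t,z)\tilde\theta+\xi,\qquad\|\xi\|\le C(B_\theta+\|e\|+\gamma)\|e\|+C\varepsilon.$$

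Fix $\gamma$ and $\delta_2$ small. By (11), there are constants $a,k_\varepsilon>0$ such that, for small $B_\theta$ and $0<\|e\|_S\le\delta_2$,

$$\frac d{dt}\|e\|_S\le-a(\|e\|_S-k_\varepsilon\varepsilon)+\frac{e^TSY\tilde\theta}{\|e\|_S}.$$

*d) Convergence.* Let $p=(\|e\|_S-k_\varepsilon\varepsilon)_+$ and $\mathcal V=\frac12p^2+\frac1{2\gamma}\|\tilde\theta\|^2$. By (12), $\dot{\mathcal V}\le-ap^2$ as long as $\|e\|_S\le\delta_2$. Hence

$$\|e(t)\|_S\le k_\varepsilon\varepsilon+\|e(0)\|_S+2B_\theta/\sqrt\gamma.$$

For small $\delta$ and $B_0$, the right side is less than $\delta_2$. The estimate therefore holds for all time, which proves (i).

The function $p$ is Lipschitz and square integrable, so $p\to0$. The payload components of $z^*$ vanish, so $E\le C\|e\|$. Thus $E_\infty\le C\varepsilon$, which gives (ii) and (iii). ∎

### D. Proof of Proposition 4

The lower bound is Proposition 2 at $\theta=B_\theta$. For the upper bound, let $\mathsf L=e^{\mathrm jt}\frac d{dt}$, so that

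$$\mathsf L^me^{\mathrm jt}=\mathrm j^m\,m!\,e^{\mathrm j(m+1)t}.$$

With $s=B_\theta^{-1/r}$ and $N=\lfloor s/r\rfloor$, set

$$D(t,\theta)=\sum_{k=0}^{N-1}\theta^{k+1}\mathsf L^{rk}e^{\mathrm jt},\qquad d_0=Z(t)D,\qquad d_{x_i}=d_{R_i}=0.$$

This is a divergent series of Euler type, truncated near its smallest term. For $1\le m=rk\le s$ and $|\theta|\le B_\theta$, Stirling's inequality gives

$$|\theta|^k\,m!\le m!/m^m\le e\sqrt m\,e^{-m}.\tag{19}$$

The right side is summable against any polynomial weight. Hence $\|d\|_*\le CB_\theta$ and $\|\partial_\theta d\|_*\le C$.

For small $B_\theta$, the motion $X[d]$ lies in $\mathcal E_L$. Its payload follows the desired trajectory exactly, so (7) gives $G_0=D$ and $\dot\omega=\alpha$ along it. Therefore $G_r=\mathsf L^rD$, and

$$\mathcal F_\theta(d)-d=Z\big(\theta\mathsf L^rD+\theta e^{\mathrm jt}-D\big)=Z\,\theta^{N+1}\mathsf L^{rN}e^{\mathrm jt}.$$

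Since $s-r<rN\le s$, inequality (19) shows that (10) holds with $\varepsilon=CB_\theta\sqrt s\,e^{-s}$. Parts (b)–(d) of Appendix C now apply to this choice of $d$. The resulting controller keeps the state and inputs within $CB_\theta$ of their nominal values, and hence in $\mathcal E_L$. It achieves $E_\infty\le C\varepsilon$, which is the stated bound. ∎

## References

[1] K. Sreenath and V. Kumar, "Dynamics, control and planning for cooperative manipulation of payloads suspended by cables from multiple quadrotor robots," *Robotics: Science and Systems*, 2013.

[2] T. Lee, "Geometric control of multiple quadrotor UAVs transporting a cable-suspended rigid body," arXiv:1403.3684, 2014.

[3] S. Sun et al., "Agile and cooperative aerial manipulation of a cable-suspended load," arXiv:2501.18802, 2025.

[4] T. Gao, K. Tomita, and A. Kamimura, "Online identification using adaptive laws and neural networks for multi-quadrotor centralized transportation system," arXiv:2509.01951, 2025.

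[5] H. Hajieghrary, B. Walter, P. Schmitt, and M. Hurtado, "Decentralized geometric control for cable-suspended payload transport with adaptive mass estimation," arXiv:2607.00024, 2026.

[6] T. Lee, "Geometric adaptive control for aerial transportation of a rigid body," arXiv:1503.01148, 2015.

[7] S. Sastry, J. Hauser, and P. Kokotović, "Zero dynamics of regularly perturbed systems may be singularly perturbed," *Systems & Control Letters*, vol. 13, 1989.

[8] J. Hauser, S. Sastry, and G. Meyer, "Nonlinear control design for slightly non-minimum phase systems: Application to V/STOL aircraft," *Automatica*, vol. 28, 1992.

[9] J. Huang and W. J. Rugh, "An approximation method for the nonlinear servomechanism problem," *IEEE Transactions on Automatic Control*, vol. 37, 1992.

[10] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Transactions on Automatic Control*, vol. 41, 1996.

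[11] A. I. Neishtadt, "Persistence of stability loss for dynamical bifurcations I," *Differential Equations*, vol. 23, 1987.

[12] A. I. Neishtadt, "The separation of motions in systems with rapidly rotating phase," *Journal of Applied Mathematics and Mechanics*, vol. 48, 1984.

[13] B. B. Peterson and K. S. Narendra, "Bounded error adaptive control," *IEEE Transactions on Automatic Control*, vol. 27, 1982.

[14] P. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[15] W. J. Rugh, *Linear System Theory*, 2nd ed. Prentice Hall, 1996.
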